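\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal D}
\newcommand{\ls}{\lesssim}

\begin{document}

\title{Uniform Lipschitz Property and Sup-Norm Optimality of Shape Constrained Penalized Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized splines are a standard way to fit a smooth curve of prescribed shape, but the constraint makes the fit nonlinear and its uniform error hard to control. Lebair, Shen and Wang showed that the coefficients of a convex, piecewise linear $P$-spline with a small penalty are Lipschitz functions of the data in the infinity norm, uniformly in the number of knots. They conjectured the same for other shape constrained $P$-splines. This paper proves the conjecture for every spline degree, constraint order and penalty order. The Lipschitz constant is independent of the smoothing parameter on all of $[0,\infty)$, and the data enter the bound only through their averages over one bandwidth. The proof bounds the equivalent kernels of all active sets at once, using complementarity, a division argument for polynomials and a weighted energy inequality. As a consequence, monotone and convex $P$-splines and smoothing splines attain the rate $(\log n/n)^{r/(2r+1)}$ in the sup-norm, boundary included, for every H\"older order $r$ up to the order of the penalty. Under a constraint of arbitrary order $k$, they attain the minimax rate for $r=k$.

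{\it Key Words}: shape constrained estimation, penalized splines, smoothing splines, sup-norm risk, equivalent kernel, complementarity conditions.
\end{abstract}

\section{Introduction}

Many regression curves are known to be both smooth and of a certain shape, such as increasing or convex. A common way to use both pieces of information is to minimize a penalized least squares criterion subject to a sign constraint on a derivative. This gives constrained smoothing splines \cite{MT99,PW07} and constrained versions \cite{BEM06,Meyer12,PyaWood15} of the $P$-splines of Eilers and Marx \cite{EM96}.

Without the constraint these estimators are linear, and their pointwise and uniform errors can be read off from an equivalent kernel \cite{EL06,LR08,Sil84}. With the constraint, projection arguments still give optimal rates in $L_2$ \cite{MT99}, but not in the sup-norm. Shen and Wang \cite{SW11} introduced a substitute for linearity, the \emph{uniform Lipschitz property}: the map from data to spline coefficients has a Lipschitz constant in the infinity norm that does not grow with the number of knots. They established it for monotone $P$-splines \cite{SW11} and for unpenalized convex splines \cite{WS12}. Lebair, Shen and Wang \cite{LSW13} proved it for convex linear splines with a sufficiently small penalty, deduced the minimax sup-norm rate for H\"older orders in $(1,2]$, and conjectured the property for other shape constrained $P$-splines. Lebair and Shen \cite{LS15} then treated a constraint of any order $k$, for splines of degree $k-1$ without penalty. Their proof rests on Shadrin's solution of de Boor's conjecture \cite{Sha01}; see also \cite{Gol14,KP20,PS14}. A different approach to sup-norm rates of least squares estimators appears in \cite{Local26}.

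These results leave two questions open for the estimators used in practice, which have many knots and are smoothed mainly by the penalty.
\begin{enumerate}
\item[(1)] Does the uniform Lipschitz property hold for all degrees and orders, and does it survive when the smoothing parameter is large?
\item[(2)] Do constrained $P$-splines with many knots, and constrained smoothing splines, converge at the optimal rate in the sup-norm?
\end{enumerate}
There are two obstacles.
\begin{enumerate}
\item[(a)] A large penalty is not a small perturbation of the Gram matrix. It interacts with the active set: a short gap between active constraints acts as a knot whose cost can be of any size, and whose influence can extend over arbitrarily many bandwidths. Neither diagonal dominance nor Shadrin's theorem covers this situation.
\item[(b)] With many knots, the individual entries of the weighted data vector are too noisy. The Lipschitz property alone therefore does not give the optimal rate. One must show that the nonlinear fit averages the noise.
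\end{enumerate}

Our contributions are as follows.

1. Uniform Lipschitz property. Theorem~\ref{thm:lip} answers question (1) affirmatively for all degrees, orders and smoothing parameters, in a stronger form that also overcomes (b). The proof does not use Shadrin's theorem. It draws on three classical ideas: testing a higher order equation against a weighted copy of its solution, as Mayboroda and Maz'ya \cite{MM14} do for the polyharmonic equation; interpolation at weighted Fekete points; and \L ojasiewicz's passage from finite energy to finite length \cite{Loj63}.

2. Optimal rates. Theorem~\ref{thm:rate} answers question (2) for monotone and convex functions of every smoothness, and for constraints of every order $k$ at smoothness $k$. To our knowledge, optimal sup-norm rates were not previously known for constrained smoothing splines of general order. Proposition~\ref{prop:fail} shows that some restriction on the smoothness is necessary when $k\ge4$.

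Section~\ref{sec:main} states the results. Section~\ref{sec:lip} proves the uniform Lipschitz property, Section~\ref{sec:rate} derives the rates, and Section~\ref{sec:end} lists what remains open.

\section{Problem Formulation and Main Results}\label{sec:main}

We observe
\[
y_i=f(x_i)+\sigma\epsilon_i,\qquad 0\le x_1<\dots<x_n\le1,
\]
with independent standard normal errors $\epsilon_i$. The discrepancy of the design is
$\delta_n:=\sup_{0\le x\le1}|n^{-1}\#\{i:x_i\le x\}-x|$. It equals $1/n$ when $x_i=i/n$.

Fix a degree $p\ge0$, a constraint order $k\ge1$ and a penalty order $m\ge1$. Let $\mathcal C_k$ be the cone of continuous functions on $[0,1]$ whose $k$th divided differences are nonnegative. Thus $\mathcal C_1$ consists of increasing functions and $\mathcal C_2$ of convex functions.

For $K>k+m$ and $N:=K+p$, let $B_1,\dots,B_N$ be the B-splines of degree $p$ on the knots $\mathbb Z/K$, restricted to $[0,1]$. Put $f_b:=\sum_jb_jB_j$. Let $D_a$ be the matrix of $a$th order differences, and let $\Omega:=\{b\in\mathbb R^N:D_kb\ge0\}$. If $p\ge\max(1,k-1)$, then $b\in\Omega$ implies $f_b\in\mathcal C_k$. The constrained $P$-spline is $f_{\hat b}$, where
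\begin{equation}\label{eq:pspline}
\hat b\in\arg\min_{b\in\Omega}\ \frac Kn\sum_{i=1}^n\big(y_i-f_b(x_i)\big)^2+\lambda\|D_mb\|_2^2 .
\end{equation}
With $X:=[B_j(x_i)]_{i,j}$, $\Gamma_n:=\frac KnX^TX$ and $\bar y:=\frac KnX^Ty$, this reads
\begin{equation}\label{eq:qp}
\hat b=\hat b(\bar y)\in\arg\min_{b\in\Omega}\ \tfrac12b^T(\Gamma_n+\lambda D_m^TD_m)b-b^T\bar y .
\end{equation}
Up to a bounded normalizing factor, this is the formulation of \cite{LSW13}. The bandwidth, counted in knots, and the associated averaging norm are
\[
h:=\min\big\{N,\max(1,\lceil\lambda^{1/(2m)}\rceil)\big\},\qquad
\|z\|_{(h)}:=\frac1h\max_{|I|\le h}\Big|\sum_{j\in I}z_j\Big|,
\]
where $I$ runs over intervals of indices.

\begin{theorem}\label{thm:lip}
There are constants $\varepsilon_0,\kappa>0$, depending only on $p,k,m$, with the following property. If $K\delta_n\le\varepsilon_0$, then for every $\lambda\in[0,\infty)$ the solution of \eqref{eq:qp} is unique, and
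\[
\|\hat b(\bar y^1)-\hat b(\bar y^2)\|_\infty\le\kappa\,\|\bar y^1-\bar y^2\|_{(h)}\le\kappa\,\|\bar y^1-\bar y^2\|_\infty,\qquad\forall\ \bar y^1,\bar y^2\in\mathbb R^N .
\]
\end{theorem}

For equally spaced design points, the hypothesis says that $n/K$ exceeds a constant, as in \cite{LSW13}.

For $\tau\in(0,1]$, the constrained smoothing spline is the minimizer of
\begin{equation}\label{eq:ss}
\frac1n\sum_{i=1}^n\big(y_i-g(x_i)\big)^2+\tau^{2m}\int_0^1(g^{(m)})^2\qquad\text{over } g\in\mathcal C_k\cap W^{m,2}[0,1].
\end{equation}
For $r>0$, let $H^r_L$ consist of the functions whose derivatives of orders $1,\dots,\lceil r\rceil-1$ are bounded by $L$, and whose derivative of order $\lceil r\rceil-1$ is H\"older continuous with exponent $r-\lceil r\rceil+1$ and constant $L$.

\begin{theorem}\label{thm:rate}
Let $\tau_n:=(\log n/n)^{1/(2r+1)}$ and assume $\delta_n=o(\tau_n^{\max(r,1)})$. Let $\hat f$ be either the $P$-spline \eqref{eq:pspline}, with any $K\ge\tau_n^{-\max(r,1)}$ and $\lambda=(K\tau_n)^{2m}$, or the smoothing spline \eqref{eq:ss} with $\tau=\tau_n$. Suppose that
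\[
\text{\rm(i)}\ \ k\in\{1,2\}\text{ and }0<r\le m,\qquad\text{or}\qquad\text{\rm(ii)}\ \ r=m\le k .
\]
Then there is a constant $C=C(p,k,m,r,L,\sigma)$ such that, for all large $n$,
\[
\sup_{f\in\mathcal C_k\cap H^r_L}\mathbb E\|\hat f-f\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\frac r{2r+1}} .
\]
If $r=m>k\ge3$, the bound holds with an extra factor $\sqrt{\log n}$. When $r\ge k$, no estimator has a maximal risk of smaller order than $\tau_n^r$ on $\mathcal C_k\cap H_L^r$.
\end{theorem}

The condition on $\delta_n$ holds for equally spaced points. For $r>1/2$ it also holds almost surely for independent uniform points. The matching lower bound for $k=2$, $1<r<2$ and equally spaced points is in \cite{LSW13}.

\section{Uniform Lipschitz Property of the Spline Coefficients}\label{sec:lip}

We write $A\ls B$ if $A\le CB$ with $C$ depending only on $p,k,m$.

\subsection{Equivalent Kernels and Complementarity Conditions}

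We first replace $\Gamma_n$ by $\Gamma:=[K\int_0^1B_iB_j]_{i,j}$. We use only the following standard properties of this symmetric matrix:
\begin{itemize}
\item $\Gamma_{ij}=0$ when $|i-j|>p$;
\item its eigenvalues lie in $[c_p,1]$ for some $c_p>0$;
\item all its rows, except the first $p$ and the last $p$, sum to one.
\end{itemize}
Put $\Lambda:=\Gamma+\lambda D_m^TD_m$. For an index set $\alpha\subseteq\{1,\dots,N-k\}$, let $V_\alpha:=\{v:(D_kv)_\alpha=0\}$. The \emph{kernel} of $\alpha$ at an index $i_0$ is the vector $u\in V_\alpha$ such that
\begin{equation}\label{eq:kernel}
v^T\Lambda u=v_{i_0},\qquad\forall\ v\in V_\alpha .
\end{equation}
Let $\Delta v(t):=v(t+1)-v(t)$ and $\nabla v(t):=v(t)-v(t-1)$.

\begin{theorem}\label{thm:kernel}
For all $K$, $\lambda$, $\alpha$ and $i_0$,
\begin{equation}\label{eq:l1}
h^a\|\Delta^au\|_1\ls1\qquad\text{for }0\le a<m,\ \text{ and also for }a=m\text{ if }m\le k .
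\end{equation}
Moreover, $h^m\|\Delta^{m-1}u\|_\infty\ls1$ and $h^m\|\Delta^mu\|_1\ls\sqrt{\log(2N/h)}$.
\end{theorem}

Note that \eqref{eq:l1} always covers $a=0$ and $a=1$. We now set up the proof, which ends in Section~\ref{sec:sum}.

Two standard discrete inequalities will be used. In both, only differences formed from points of the interval in question are counted. On an interval with $\gtrsim h$ points,
\begin{equation}\label{eq:sob}
\sum_{a=0}^mh^{2a}\|\Delta^av\|_2^2\ls\|v\|_2^2+\lambda\|\Delta^mv\|_2^2,\qquad h\|v\|_\infty^2\ls\|v\|_2^2+h^2\|\Delta v\|_2^2 .
\end{equation}
Next, suppose that $v$ has $l\le k+m$ zeros in an interval $J$. By the discrete Rolle theorem, each of $v,\dots,\Delta^{l-1}v$ vanishes or changes sign in $J$. Repeated use of Hardy's inequality then gives, on every interval containing $J$,
\begin{equation}\label{eq:hardy}
\big\|(|J|+\operatorname{dist}(\cdot,J))^{-a}\Delta^{l-a}v\big\|_2\ls\|\Delta^lv\|_2,\qquad0\le a\le l .
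\end{equation}

We fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We also fix a smooth $\beta$ that is positive on $(0,1)$ and zero elsewhere, and put $\beta_J(t):=\beta\big((t-\min J+1)/(|J|+1)\big)$. This sequence is supported on $J$ and satisfies $\sum\beta_J\gtrsim|J|$ and $|\Delta^a\beta_J|\ls|J|^{-a}$.

Shift the indices so that $i_0=1$, and call the index interval $\D$. Define
\[
E:=u(1)=u^T\Lambda u>0,\qquad\mu(t):=\sum_{a=0}^mh^{2a}|\Delta^au(t)|^2,\qquad\nu:=\Delta^ku,\qquad s:=m-k,
\]
where undefined differences are omitted from $\mu$. By \eqref{eq:sob}, $hE^2\ls\sum\mu\ls E$. Hence
\begin{equation}\label{eq:E}
\sum_t\mu(t)\ls E\ls1/h .
\end{equation}
The second inequality in \eqref{eq:sob} now gives $h^m\|\Delta^{m-1}u\|_\infty\ls1$. If $h=N$, the rest of Theorem~\ref{thm:kernel} follows from the Cauchy--Schwarz inequality. We therefore assume $h<N$, so that $\lambda\le h^{2m}$.

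Extend $F:=\Gamma u$ and $G:=(-1)^m\lambda\Delta^mu$ by zero to $\mathbb Z$. Then $\|F\|_2^2\ls E$ and $|G|\le h^m\mu^{1/2}$. By \eqref{eq:kernel}, there is a Lagrange multiplier $Y$, supported on $\alpha$, such that
\begin{equation}\label{eq:comp}
\nabla^kY=F+\nabla^mG-\mathbf 1_{\{1\}}\quad\text{on }\mathbb Z,\qquad\qquad Y\nu=0\quad\text{pointwise}.
\end{equation}
Let $T_0(t):=\binom{t+k-2}{k-1}$, a polynomial of degree $k-1$, and let $T:=T_0\mathbf 1_{\{t\ge1\}}$. Then $\nabla^kT=\mathbf 1_{\{1\}}$. Let $U$ solve $\nabla^kU=F$ and vanish on $\{1-k,\dots,0\}$. If $s\ge0$, put $W:=\nabla^sG$. If $s<0$, let $W$ solve $\nabla^{-s}W=G$ and vanish on $\{1+s,\dots,0\}$. Then
\begin{equation}\label{eq:dec}
Y=Y_0+W,\qquad Y_0:=P-T+U,
\end{equation}
for a real polynomial $P$ of degree less than $k$. Finally, let
\[
R:=\lceil M/E\rceil,
\]
where the large constant $M$ will be chosen in terms of $p,k,m$. By \eqref{eq:E}, $R\gtrsim Mh$.

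\subsection{The Multiplier near the Center of the Kernel}

We show that $P$ is not large at the scale $R$. If it were, we could divide a truncated power by $Y$ with a small quotient, and the condition $Y\nu=0$ would force $u(1)$ to be smaller than $E$. The first proposition carries out the division.

\begin{proposition}\label{prop:div}
Let $32^{-k}\le\rho\le R/64$, and suppose that $P$ has no zero in $\rho/4<|z|<8\rho$. Put $A:=R^{1-k}\max_{|z|\le R}|P(z)|$ and $\widetilde T(t):=\theta(t/\rho)T_0(t)$. If $A$ exceeds a constant depending only on $k$, there are a real polynomial $Q$ of degree less than $k$ and a smooth function $w_0$ on $[-R/4,R/4]$ such that
\[
\widetilde T-Q=w_0\,(P-\widetilde T),\qquad\max_{|z|\le R}|Q|\ls R^{k-1},\qquad|w_0^{(a)}(t)|\ls A^{-1}(\rho+|t|)^{-a}
\]
for $0\le a\le k+m$.
\end{proposition}

\begin{proof}
Let $d\le k-1$ maximize $R^d|P^{(d)}(0)|$. Then $|P^{(d)}(0)|\gtrsim AR^{k-1-d}$, and Taylor's formula gives $|P^{(d)}(z)-P^{(d)}(0)|\le\frac12|P^{(d)}(0)|$ for $|z|\le R/3$. Within this disc define
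\[
\Sigma_-:=\{|z|\le\rho\}\cup\{\operatorname{Re}z\le-|\operatorname{Im}z|\},\qquad
\Sigma_+:=\{|z|\ge2\rho,\ \operatorname{Re}z\ge|\operatorname{Im}z|\}.
\]
On $\Sigma:=\Sigma_-\cup\Sigma_+$, put $\widehat T:=T_0\mathbf 1_{\Sigma_+}$ and $H:=P-\widehat T$. We claim that, for distinct $z_0,\dots,z_d\in\Sigma$, the divided differences satisfy
\begin{equation}\label{eq:dd}
|\widehat T[z_0,\dots,z_d]|\ls R^{k-1-d},\qquad|H[z_0,\dots,z_d]|\gtrsim AR^{k-1-d}.
\end{equation}
For the first bound we may assume that some node lies in $\Sigma_+$. Let $R':=2\max|z_i|$. The divided difference is the integral of $T_0(z)/(2\pi i\prod_j(z-z_j))$ over the boundary of $\{\operatorname{Re}z>0,\ 3\rho/2<|z|<R'\}$. On this contour, $|T_0(z)|\ls|z|^{k-1}$ and $|z-z_j|\gtrsim|z|+|z_j|$. So the integrand is $\ls R^{k-1-d}/R'$, while the contour has length $\ls R'$. The second bound follows, for large $A$, from the first and the Hermite--Genocchi formula for $P$.

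For $\xi>0$, choose $z_1,\dots,z_d\in\Sigma$ maximizing $\prod_{i<j}|z_i-z_j|\big/\prod_i(|H(z_i)|+\xi)$. Let $z$ be any other point of $\Sigma$. Replacing a node by $z$ cannot increase this quotient. Hence each of the $d+1$ terms in the Lagrange form of $H[z,z_1,\dots,z_d]$ has modulus at most $(|H(z)|+\xi)/\prod_i|z-z_i|$. Let $Q$ interpolate $\widehat T$ at $z_1,\dots,z_d$, with $Q=0$ if $d=0$. By \eqref{eq:dd},
\[
|\widehat T(z)-Q(z)|=|\widehat T[z,z_1,\dots,z_d]|\prod_i|z-z_i|\ls(|H(z)|+\xi)/A .
\]
Let $\xi\to0$ along a subsequence, and take real parts of the coefficients, which is allowed by the symmetry of $\Sigma$. We obtain a real $Q$ with $|\widehat T-Q|\ls|H|/A$ on $\Sigma$. On $\Sigma_-$ this says $|Q|\ls|P|/A$, which gives the bound on $Q$.

Put $w_0:=(\widetilde T-Q)/(P-\widetilde T)$. The function $(\widehat T-Q)/H$ is analytic and $O(1/A)$ in the interior of $\Sigma$. Cauchy's estimates therefore bound $w_0^{(a)}$ as claimed outside $[\rho/2,4\rho]$. On that interval, the assumption on the zeros gives $|P|\gtrsim P_*:=\max_{|z|\le4\rho}|P|\gtrsim A\rho^{k-1}$. There the $a$th derivatives of $P$ are $\ls\rho^{-a}P_*$, and those of $Q$ and $\widetilde T$ are $\ls\rho^{-a}P_*/A$. The quotient rule completes the proof.
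\end{proof}

\begin{proposition}\label{prop:P}
If $M$ is large enough, then $\max_{|z|\le R}|P(z)|\le C(p,k,m,M)\,R^{k-1}$.
\end{proposition}

\begin{proof}
Let $A$ be as above. For a constant $\varepsilon\in(0,1)$ to be chosen, put
\[
\rho_0:=\max\big\{32^{-k},(\varepsilon h^{2m}E)^{1/(2m-1)}\big\}\ls h\ls R/M .
\]
The implied constants in this proof do not depend on $M$ or $\varepsilon$.

{\bf Case 1}: either $[-3R,3R]\not\subseteq\D$, or $s\ge1$ and $\nu$ has fewer than $s$ zeros among the first $sk\lceil\rho_0\rceil$ positive integers. Recall that $Y$ vanishes outside $\D$ and wherever $\nu\ne0$. So $Y$ vanishes on an interval $J$ of $\ell$ points within distance $O(\ell)$ of the origin, where $\ell=R$ or $\ell=k\lceil\rho_0\rceil$. Pair \eqref{eq:dec} with $\beta_JP$, summing by parts in the term with $W$ if $s>0$. Since $\ell\ge k$, we have $\sum\beta_JP^2\gtrsim\ell\max_JP^2$. Therefore
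\[
\max_J|P|\ls\ell^{k-1}\big(1+(\ell E)^{1/2}+h^m\ell^{1/2-m}E^{1/2}\big),
\]
where the three terms come from $T$, $U$ and $W$. As $\rho_0\le\ell\le R$ and $\deg P<k$, it follows that $A\ls M^{1/2}+\varepsilon^{-1/2}$.

{\bf Case 2}: neither condition holds. We may assume that $A$ is large. Since $P$ has fewer than $k$ zeros, one of the radii $\rho=32^i\rho_0$, $0\le i<k$, satisfies the hypothesis of Proposition~\ref{prop:div}. Let $\chi$ be a smooth cutoff at scale $R$, equal to one on $[-R/8,R/8]$ and supported in $(-R/4,R/4)$. Put $w:=\chi w_0$. By \eqref{eq:comp} and \eqref{eq:dec},
\begin{equation}\label{eq:four}
0=\ip{wY}\nu=\ip{\chi(T-Q)}\nu-\ip{(1+w)(T-\widetilde T)}\nu+\ip{wU}\nu+\ip{wW}\nu .
\end{equation}
We estimate the four terms.

(1) The sequence $\nabla^k(\chi(T-Q))-\mathbf 1_{\{1\}}$ is $O(1/R)$ and is supported in $[-R,R]$. So the first term equals $(-1)^kE+O(R^{-1/2}E^{1/2})=(-1)^kE+O(M^{-1/2}E)$.

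(2) The sequence $\psi:=(1+w)(T-\widetilde T)$ is supported on the integers in $[1,2\rho]$. If $\rho_0=32^{-k}$, there are none. Otherwise $\rho^{2m-1}\ls\varepsilon h^{2m}E$, and
\[
|\ip\psi\nu|\ls\rho^{m-1/2}\|\Delta^mu\|_2\ls\rho^{m-1/2}h^{-m}E^{1/2}\ls\varepsilon^{1/2}E .
\]
For $s\ge0$, the first inequality follows from $|\psi|\ls\rho^{k-1}$ and from \eqref{eq:hardy} applied to $\nu$. For $s<0$, sum by parts $k-m$ times and use $|\nabla^{k-m}\psi|\ls\rho^{m-1}$.

(3) By the Leibniz rule and \eqref{eq:hardy}, $\|\nabla^k(wU)\|_2\ls\|F\|_2/A$. So the third term is $O(E/A)$.

(4) For $s\le0$, the last term is $\pm\ip{\nabla^{-s}(wW)}{\Delta^mu}$, and we apply \eqref{eq:hardy} to $W$. For $s>0$, it is $\pm\ip G{\Delta^s(w\nu)}$, and we apply \eqref{eq:hardy} to $\nu$, which has $s$ zeros within distance $O(\rho)$ of the origin. In both cases the term is $\ls\|G\|_2\|\Delta^mu\|_2/A\le E/A$.

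Thus \eqref{eq:four} gives $1\ls M^{-1/2}+\varepsilon^{1/2}+1/A$. For large $M$ and small $\varepsilon$, this implies $A\ls1$.
\end{proof}

\subsection{A Weighted Energy Inequality}

From now on, implied constants may depend on $M$. The symbol $C_0$ denotes constants that do not. For $j\ge0$, put
\[
t_j:=2^jR,\qquad I_j:=[t_j,t_{j+1}),\qquad e_j^2:=t_j\sum_{t\in I_j}\mu(t),\qquad\bar e_j:=2^{-j}+\sum_{i=0}^{j+2}2^{i-j}e_i .
\]
Since $RE\ls1$, we have
\begin{equation}\label{eq:local}
\sum_{1\le t<t_1}\mu^{1/2}\ls1,\qquad\sum_{I_j}\mu^{1/2}\le e_j,\qquad\sum_{t_j/4\le t<8t_j}\mu\ls\bar e_j^2/t_j .
\end{equation}
Let $c:=\nabla^{k-1}Y_0$ and $c_j:=c(t_j)$. Then $\nabla c=F$ on $t\ge2$. Proposition~\ref{prop:P} and $RE\ls1$ give
\begin{equation}\label{eq:start}
|c_1|+\bar e_1\ls1 .
\end{equation}

For $j\ge1$ and $t_{j-1}\le t\le t_{j+2}$, we claim that
\begin{equation}\label{eq:approx}
\begin{aligned}
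|\nabla^{k-a}(Y_0-c_jT)(t)|&\ls\bar e_jt_j^{a-1}&&\text{for }1\le a\le k,\\
|\nabla^{k-a}W(t)|&\ls\bar e_jt_j^{a-1}&&\text{for }m<a\le k .
\end{aligned}
\end{equation}
Indeed, $\nabla^{k-1}(Y_0-c_jT)=c-c_j$ on $t\ge1$, so the case $a=1$ follows from \eqref{eq:local}. For $a\ge2$, sum $a-1$ times starting at $t=0$. The initial values are differences of $P$, and they contribute $O(Rt_j^{a-2})$ by Proposition~\ref{prop:P}. The remaining part is at most a constant times
\[
t_j^{a-2}\sum_{1\le t\le t_{j+2}}|c(t)-c_j|\ls t_j^{a-2}\sum_{1\le t\le t_{j+2}}t\,|F(t)|\ls t_j^{a-1}\bar e_j .
\]
The second line of \eqref{eq:approx} follows from $\sum_{1\le t\le t_{j+2}}|G|\ls h^m(1+\sum_{i\le j+2}e_i)$ and $(h/t_j)^m\ls2^{-j}$.

Call $j\ge1$ \emph{interior} if $t_{j+3}\in\D$, and put $S_j:=\sum_{i\ge j}\bar e_i^2$.

\begin{proposition}\label{prop:energy}
If $M$ is large enough, then $S_j\ls c_j^2+\bar e_j^2$ for every $j\ge1$. If $j$ is not interior, then $S_j\ls\bar e_j^2$.
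\end{proposition}

\begin{proof}
For $i\ge j$ we have $\bar e_i=2^{j-i}\bar e_j+\sum_{j+2<l\le i+2}2^{l-i}e_l$. Hence $S_j\ls\bar e_j^2+\sum_{i>j+2}e_i^2$. The last sum vanishes if $j$ is not interior, so let $j$ be interior.

Put $w(t):=t\,\theta(t/t_j)$ and $\mathcal E:=h\sum_{t\ge t_{j-1}}\mu(t)$. Then $w=0$ for $t\le t_j$ and $w=t$ for $t\ge t_{j+1}$. For $a\ge1$ we have $|\nabla^aw|\le C_0t_j^{1-a}\le C_0h^{1-a}$. By \eqref{eq:comp} and the Leibniz rule,
\begin{equation}\label{eq:X}
0=\ip{\nabla^k(wY)}u=\sum_{a=0}^k\binom kaX_a,\qquad X_a:=\sum_{t\in\D}u(t)\,\nabla^aw(t)\,\nabla^{k-a}Y(t-a).
\end{equation}
For $a\ge1$ we split $X_a$ according to $Y=Y_0+W$.

(1) By \eqref{eq:comp}, $X_0=(wu)^T\Lambda u$. Since $(\sqrt{w(t)}-\sqrt{w(t')})^2\le|w(t)-w(t')|$ and $\Gamma$ is symmetric and banded, $(wu)^T\Gamma u$ differs from $(\sqrt w\,u)^T\Gamma(\sqrt w\,u)$ by at most $C_0\mathcal E$. By the Leibniz rule, the penalty part of $X_0$ differs from $\lambda\sum w|\Delta^mu|^2$ by at most $C_0\mathcal E$. Applying \eqref{eq:sob} on overlapping dyadic intervals gives
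\[
X_0\ge C_0^{-1}\sum_{i\ge j+2}e_i^2-C_0\mathcal E .
\]

(2) For $1\le a\le\min(k,m)$ we have $\nabla^{k-a}W=\nabla^{m-a}G$. Move these $m-a$ differences onto $u\nabla^aw$. Because of the support of $G$, only values of $u$ in $\D$ occur. The resulting power of $h$ is $h^{1-a}h^{a-m}h^m=h$. So $W$ contributes at most $C_0\mathcal E$ to $|X_a|$.

(3) For $a\ge2$, $\nabla^aw$ is supported in $[t_j,t_{j+1}+k]$. By \eqref{eq:local} and \eqref{eq:approx}, all remaining contributions with $a\ge2$ are $O(c_j^2+\bar e_j^2)$. The same holds for the contribution of $Y_0$ to $X_1$ from the range $t\le t_{j+1}$.

(4) What is left of $X_1$ is $\ip uz$, where $z(t):=c(t-1)$ for $t_{j+1}<t\le t_*:=\max\D$, and $z:=0$ elsewhere. Write $\ip uz=\ip Fz+\ip u{z-\Gamma z}$. Since $F=\nabla c$, the first term telescopes:
\[
\ip Fz=\tfrac12c(t_*)^2-\tfrac12c(t_{j+1})^2-\tfrac12\sum_{t>t_{j+1}}F(t)^2 .
\]
By the row sum property, $|(z-\Gamma z)(t)|$ is at most $C_0$ times a sum of nearby values of $|F|$. One must add $C_0|c(t_{j+1})|$ at $O(1)$ points near $t_{j+1}$, and $C_0|c(t_*)|$ at $O(1)$ points near $t_*$. By Young's inequality, the resulting multiple of $c(t_*)^2$ is absorbed by $\frac12c(t_*)^2$. Hence
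\[
\ip uz\ge-C_0\,c(t_{j+1})^2-C_0\mathcal E ,
\]
and $|c(t_{j+1})|\ls|c_j|+\bar e_j$ by \eqref{eq:approx}.

Insert (1)--(4) into \eqref{eq:X}, and use $\mathcal E\le C_0M^{-1}\sum_{i\ge j-1}e_i^2$. This gives
\[
\sum_{i\ge j+2}e_i^2\le O(c_j^2+\bar e_j^2)+C_0M^{-1}\sum_{i\ge j+2}e_i^2 .
\]
We now fix $M$ large enough to absorb the last term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{sec:sum}

By \eqref{eq:start}, $S_1\ls1$. This is a bound in $\ell_2$ over the dyadic scales, whereas \eqref{eq:l1} requires one in $\ell_1$. The sequence that we shall sum is
\begin{equation}\label{eq:q}
q_j:=\frac{\bar e_j^2}{\sqrt{S_j}},\qquad\sum_{j\ge1}q_j\le2\sum_{j\ge1}\big(\sqrt{S_j}-\sqrt{S_{j+1}}\big)\ls1 .
\end{equation}
For a small constant $\eta>0$, call $j$ \emph{rigid} if it is interior and $\bar e_j\le\eta|c_j|$. By Proposition~\ref{prop:energy},
\begin{equation}\label{eq:dich}
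\bar e_j\ls q_j\quad\text{if $j$ is not rigid},\qquad\quad\bar e_j^2/|c_j|\ls q_j\quad\text{if $j$ is rigid}.
\end{equation}
On a rigid scale, $\nu$ is quadratically small in $\bar e_j$.

\begin{proposition}\label{prop:rigid}
If $\eta$ is small enough and $j$ is rigid, then $\sum_{I_j}|\nu|\ls t_j^{-k}q_j$. Moreover, for $k\le a<m$,
\[
h^a\sum_{I_j}|\Delta^au|\ls2^{-\gamma j},\qquad\gamma:=\frac{2k-1}{2s+1}.
\]
\end{proposition}

\begin{proof}
Put $I:=[t_{j-1},t_{j+2}]$ and $L_j:=|c_j|t_j^{k-1}$. By \eqref{eq:approx}, $Y_0$ has constant sign on $I$, and $|Y_0|\gtrsim L_j$ there. In view of \eqref{eq:dich}, the first claim follows once we show that
\begin{equation}\label{eq:nu}
\sum_{I_j}|\nu|\ls\frac{\bar e_j^2}{t_jL_j}.
\end{equation}

{\bf Case 1}: $s<0$. By the second line of \eqref{eq:approx}, $Y$ has no zero in $I$. So $\nu=0$ on $I$.

{\bf Case 2}: $s=0$. Wherever $\nu\ne0$ in $I$, we have $|G|=|Y_0|\gtrsim L_j$. Hence $|\nu|\ls|G\nu|/L_j\le\mu/L_j$, and \eqref{eq:local} gives \eqref{eq:nu}.

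{\bf Case 3}: $s>0$. A \emph{run} is a maximal subinterval $J$ of $I$ on which $\nu$ has no zero. On a run, $\nabla^sG=-Y_0$. Pairing this with $\beta_J$ shows that $L_j^2|J|^{2s+1}$ is at most a constant times the sum of $G^2$ over the $s$-neighborhood of $J$. These neighborhoods have bounded overlap, so
\begin{equation}\label{eq:runs}
\sum_J|J|^{2s+1}\ls\frac{h^{2m}\bar e_j^2}{t_jL_j^2}\le\eta^2h^{2s+1}(h/t_j)^{2k-1}.
\end{equation}
In particular, every run has length $\ls h2^{-\gamma j}$, and length at most $h$ if $\eta$ is small.

Extend each run within distance $s$ of $I_j$ until it includes $s$ zeros of $\nu$ on either side. Since $R\gtrsim Mh$, the resulting windows $J'$ lie in $I$. They have bounded overlap, and each is at most a constant times as long as the longest run it contains. By \eqref{eq:hardy},
\[
\|\Delta^au\|_{2,J'}\ls|J'|^{m-a}\|\Delta^mu\|_{2,J'},\qquad k\le a<m,
\]
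where $\Delta^au=\Delta^{a-k}\nu$ is formed from values of $\nu$ in $J'$. Every nonzero value of $\Delta^au$ on $I_j$ occurs in one of these norms.

Taking $a=k$ and using the Cauchy--Schwarz inequality twice, we get
\[
\sum_{I_j}|\nu|\ls\sum_{J'}|J'|^{s+1/2}\|\Delta^mu\|_{2,J'}\ls\Big(\sum_J|J|^{2s+1}\Big)^{1/2}h^{-m}t_j^{-1/2}\bar e_j .
\]
With \eqref{eq:runs}, this is \eqref{eq:nu}. The bound on the lengths of the runs also gives $h^a\sum_{I_j}|\Delta^au|\ls2^{-\gamma j}\bar e_j\ls2^{-\gamma j}$ for $k\le a<m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The properties of $\Gamma$ are preserved when the order of the indices is reversed. So it suffices to sum over $t\ge1$. Let $0\le a\le m$. By \eqref{eq:local}, \eqref{eq:q} and \eqref{eq:dich}, the range $t<t_1$ and the nonrigid intervals $I_j$ contribute $O(1)$ to $h^a\|\Delta^au\|_1$. By Proposition~\ref{prop:rigid}, so do the rigid intervals when $a=k$ or $k<a<m$.

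It remains to treat a rigid $j$ and $a<k$. Let $j^*$ be the first nonrigid index after $j$, and note that $e_{j^*-1}\ls\bar e_{j^*}\ls q_{j^*}$. We claim that
\begin{equation}\label{eq:taylor}
h^a\sum_{I_j}|\Delta^au|\ls\sum_{i=j}^{j^*}2^{j-i}q_i .
\end{equation}
For $j=j^*-1$ this follows from \eqref{eq:local}. For $j\le j^*-2$, let $\chi$ decrease smoothly from $1$ to $0$ across the middle third of $I_{j^*-1}$. Given $t\in I_j$, put $\psi(x):=\chi(x)(\nabla^aT)(x-t+1)$. This sequence vanishes for $x<t$, is $O(t_i^{k-1-a})$ on $I_i$, and satisfies
\[
\nabla^k\psi=\nabla^a\mathbf 1_{\{t\}}+O(t_{j^*}^{-1-a})\mathbf 1_{I_{j^*-1}} .
\]
Pairing with $u$ and applying Proposition~\ref{prop:rigid} gives $|\Delta^au(t)|\ls\sum_{i=j}^{j^*}t_i^{-1-a}q_i$, which proves \eqref{eq:taylor}. Summing over $j$ and using \eqref{eq:q} completes the proof of \eqref{eq:l1}.

Finally, $\sum_je_j^2\ls1$, and only $O(\log(2N/h))$ of the $e_j$ are nonzero. This gives the bound on $h^m\|\Delta^mu\|_1$.
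\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

We use the piecewise linear formulation of \cite{LSW13,SW11}. Let $b^\circ(z)$ minimize $\frac12b^T\Lambda b-b^Tz$ over $\Omega$. If $\alpha$ is its active set, then $\Lambda b^\circ(z)-z$ is orthogonal to $V_\alpha$. So by \eqref{eq:kernel}, $b^\circ(z)_{i_0}=\ip uz$, where $u$ is the kernel of $\alpha$ at $i_0$. Along a segment, $b^\circ$ is a continuous selection from finitely many linear maps. Hence
\begin{equation}\label{eq:master}
\|b^\circ(z^1)-b^\circ(z^2)\|_\infty\le\max_u|\ip u{z^1-z^2}|,
\end{equation}
where the maximum is over all kernels. Split the indices into intervals of lengths between $h/2$ and $h$, and sum by parts on each. Theorem~\ref{thm:kernel} gives
\begin{equation}\label{eq:avg}
|\ip uz|\ls\big(\|u\|_1+h\|\Delta u\|_1\big)\|z\|_{(h)}\ls\|z\|_{(h)} .
\end{equation}

To return to $\Gamma_n$, recall Koksma's inequality: for $g$ of total variation $\operatorname{TV}(g)$,
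\begin{equation}\label{eq:koksma}
\Big|\frac1n\sum_ig(x_i)-\int_0^1g\Big|\le\delta_n\operatorname{TV}(g).
\end{equation}
It gives $\|\Gamma_n-\Gamma\|_\infty\ls K\delta_n$. In particular, $\Gamma_n$ is positive definite when $\varepsilon_0$ is small. Comparing optimality conditions, we see that every solution of \eqref{eq:qp} satisfies
\begin{equation}\label{eq:fixed}
\hat b=b^\circ\big(\bar y+(\Gamma-\Gamma_n)\hat b\big).
\end{equation}
By \eqref{eq:master} and \eqref{eq:avg}, the vector $v:=\hat b(\bar y^1)-\hat b(\bar y^2)$ therefore obeys
\[
\|v\|_\infty\ls\|\bar y^1-\bar y^2\|_{(h)}+K\delta_n\|v\|_\infty .
\]
For small $\varepsilon_0$ the last term is absorbed. \qed

\begin{remark}\rm
The same proof works when each $(D_kb)_j$ is confined to its own closed interval, since the solution map is then piecewise affine with the same linear parts. Theorem~\ref{thm:lip} thus also covers two-sided bounds on a derivative, constraints on part of the domain, and unimodal or S-shaped fits with prescribed turning points.
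\end{remark}

\section{Rates of Convergence in the Sup-Norm}\label{sec:rate}

\subsection{A Bound for the Risk}

The next bound needs no upper limit on $K$. This lets us pass to smoothing splines.

\begin{proposition}\label{prop:oracle}
There is $\varepsilon_1=\varepsilon_1(p,k,m)>0$ with the following property. Let $1/K\le\tau\le1$, $\lambda=(K\tau)^{2m}$ and $\delta_n\le\varepsilon_1\tau$. Then, for every bounded $f$ and every $g\in\mathcal C_k\cap W^{m,\infty}$,
\[
\mathbb E\|f_{\hat b}-f\|_\infty\ls\|f-g\|_\infty+(K^{-1}+\delta_n)\|g'\|_\infty+\mathcal B(g)+\sigma\sqrt{\frac{\log n}{n\tau}} .
\]
Here $\mathcal B(g):=\tau^m\|g^{(m)}\|_\infty$ if $m\le k$. If $m>k$, then $\mathcal B(g)$ is the smaller of
\[
\tau^m\|g^{(m)}\|_\infty+\tau^{m+1}\|g^{(m+1)}\|_\infty\qquad\text{and}\qquad\tau^m\|g^{(m)}\|_\infty\sqrt{\log(2/\tau)} .
\]
The same bound, without the term $K^{-1}$, holds for the smoothing spline \eqref{eq:ss}.
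\end{proposition}

\begin{proof}
Here $h=\lceil K\tau\rceil$ and $\lambda\le h^{2m}$. Put $b^*_j:=g(j/N)$. Then
\[
b^*\in\Omega,\qquad\|f_{b^*}-g\|_\infty\ls\|g'\|_\infty/K,\qquad\|\Delta^ab^*\|_\infty\le K^{-a}\|g^{(a)}\|_\infty .
\]
Let $v:=\hat b-b^*$. Since $b^*=b^\circ(\Lambda b^*)$, relations \eqref{eq:master}, \eqref{eq:avg} and \eqref{eq:fixed} give
\[
\|v\|_\infty\ls\|\bar y-\Gamma_nb^*\|_{(h)}+\|(\Gamma-\Gamma_n)v\|_{(h)}+\max_u\lambda|\ip{\Delta^mu}{\Delta^mb^*}| .
\]
For an index interval $I$ with $|I|\le h$, put $B_I:=\sum_{j\in I}B_j$. This function takes values in $[0,1]$ and has total variation at most $2$. Its support is an interval of length $\ls\tau$, which contains $\ls n\tau$ design points. We bound the three terms in turn.

(1) The sum of $\bar y-\Gamma_nb^*$ over $I$ is
\[
\frac Kn\sum_iB_I(x_i)\big(f(x_i)-f_{b^*}(x_i)+\sigma\epsilon_i\big).
\]
Let $Z$ be the largest absolute sum of $O(n\tau)$ consecutive errors. Summation by parts bounds the first term by a constant times $\|f-f_{b^*}\|_\infty+\sigma Z/(n\tau)$. As there are at most $n^2$ such sums, $\mathbb EZ\ls\sqrt{n\tau\log n}$.

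(2) Let $I'$ be the $p$-neighborhood of $I$. By \eqref{eq:koksma}, the sum of $(\Gamma-\Gamma_n)v$ over $I$ has modulus at most
\[
K\delta_n\operatorname{TV}(B_If_v)\ls K\delta_n\Big(\|v\|_\infty+\sum_{I'}|\Delta v|\Big).
\]
Because $D_k\hat b\ge0$, the sequence $\hat b$ has at most $k$ monotone pieces. Its variation on $I'$ is therefore at most $k$ times its oscillation there. Hence $\sum_{I'}|\Delta v|\ls\|v\|_\infty+\tau\|g'\|_\infty$. So the second term is $\ls\varepsilon_1\|v\|_\infty+\delta_n\|g'\|_\infty$, and its first part is absorbed when $\varepsilon_1$ is small.

(3) The third term is $\ls h^m\|\Delta^mu\|_1\,\tau^m\|g^{(m)}\|_\infty$. After one summation by parts, it is also
\[
\ls h^m\|\Delta^{m-1}u\|_\infty\,\tau^m\|g^{(m)}\|_\infty+h^{m-1}\|\Delta^{m-1}u\|_1\,\tau^{m+1}\|g^{(m+1)}\|_\infty .
\]
By Theorem~\ref{thm:kernel}, it is thus $\ls\mathcal B(g)$. Since $\|f_v\|_\infty\le\|v\|_\infty$, the bound for $P$-splines follows.

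For the smoothing spline, take $p=\max(k,m)$ and let $K\to\infty$ with the data and $\tau$ fixed. After division by $K$, the penalty in \eqref{eq:pspline} is $\tau^{2m}K^{2m-1}\|D_mb\|_2^2$. Jensen's inequality gives $\int(f_b^{(m)})^2\le K^{2m-1}\|D_mb\|_2^2$ for every $b$. Conversely, let $b_j=\tilde g(j/N)$ with $\tilde g\in\mathcal C_k\cap W^{m,2}$. Then $b\in\Omega$ and $f_b\to\tilde g$ uniformly, and Jensen's inequality gives $K^{2m-1}\|D_mb\|_2^2\le\int(\tilde g^{(m)})^2$.

So the $P$-splines form a minimizing sequence for \eqref{eq:ss}. That functional is strongly convex on $W^{m,2}$ once $n\ge m$, which holds for small $\varepsilon_1$. The $P$-splines therefore converge uniformly to the smoothing spline, and Fatou's lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Apply Proposition~\ref{prop:oracle} with $\tau=\tau_n$, for which the stochastic term is $\sigma\tau_n^r$. If $r=m$, take $g=f$. This proves (ii), and also the statement for $r=m>k\ge3$.

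For (i) we use the Jackson estimates of DeVore \cite{DeVore77} for $k=1$ and Beatson \cite{Beatson81} for $k=2$. They state that if $f\in\mathcal C_k\cap C^l$ and $0\le l\le d$, then there is a spline $g\in\mathcal C_k$ of degree $d$, with simple knots at $\{i/J\}$, such that
\[
\|f-g\|_\infty\le C_d\,J^{-l}\,\omega(f^{(l)},1/J),
\]
where $\omega$ is the modulus of continuity. Take $d=m+1$, $l=\lceil r\rceil-1$ and $J=\lceil1/\tau\rceil$. Then $\|f-g\|_\infty\ls L\tau^r$. On each knot interval, $g$ is within $O(L\tau^r)$ of a Taylor polynomial of $f$ of degree $l<m$. Markov's inequality therefore gives
\[
\|g'\|_\infty\ls L\tau^{\min(r,1)-1},\qquad\|g^{(a)}\|_\infty\ls L\tau^{r-a}\quad(a=m,\ m+1).
\]
Every term in Proposition~\ref{prop:oracle} is now $O(\tau_n^r)$.

For the lower bound, let $r\ge k$ and consider the hypotheses
\[
f_0(x):=c\,x^k,\qquad f_j(x):=f_0(x)+c'\tau_n^r\,\beta(x/\tau_n-j+1),\quad1\le j\le1/\tau_n .
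\]
They belong to $\mathcal C_k\cap H_L^r$ when $c$ and $c'/c$ are small. They are separated by a multiple of $\tau_n^r$ in the sup-norm, and their Kullback divergences from $f_0$ are $O(c'^2\sigma^{-2}\log n)$. For small $c'$, the lower bound follows from \cite[Theorem 2.5]{Tsy09}. \qed

\subsection{A Restriction for Constraints of Higher Order}

Statement (i) of Theorem~\ref{thm:rate} does not extend to $k\ge4$. A nonnegative $k$th derivative cannot smooth out a point mass without changing its second moment.

\begin{proposition}\label{prop:fail}
Let $k\ge4$ and $2<r\le k-1$, and let $m>k$ be so large that $(m-k+\frac32)r>2m$. Let $x_i=i/n$ and $f(x)=c(x-\frac12)_+^{k-1}$, which lies in $\mathcal C_k\cap H_L^r$ for small $c>0$. Then the smoothing spline $\hat f$ with $\tau=\tau_n$ satisfies $\tau_n^{-r}\|\hat f-f\|_\infty\to\infty$ in probability.
\end{proposition}

\begin{proof}
Implied constants may now depend on $c$. Fix $C_1$, and consider the event $\|\hat f-f\|_\infty\le e:=C_1\tau_n^r$. Let $\chi\ge0$ be smooth, compactly supported in $(0,1)$, and equal to one near $\frac12$. Integration by parts gives
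\[
\int\chi\hat f^{(k)}=c\,(k-1)!+O(e),\qquad\int(x-\tfrac12)^2\chi\hat f^{(k)}=O(e).
\]
Put $w:=C_2\sqrt e$. For large $C_2$ and $n$, the nonnegative function $\hat f^{(k)}$ has mass $\gtrsim1$ on $|x-\frac12|\le w$, and mass $O(C_2^{-2})$ on $w\le|x-\frac12|\le2w$. A polynomial of degree less than $s=m-k$ has comparable $L_1$-norms on these two sets. So, once $C_2$ is fixed large enough, the $L_1$-distance on their union from $\hat f^{(k)}$ to such polynomials is $\gtrsim1$. Taylor's formula then gives $\|\hat f^{(m)}\|_2^2\gtrsim e^{-s-1/2}$.

On the other hand, $\mathcal C_k$ is a cone, and $\hat f$ has bounded size and variation on our event. Hence
\[
\tau_n^{2m}\|\hat f^{(m)}\|_2^2=\frac1n\sum_i\big(y_i-\hat f(x_i)\big)\hat f(x_i)\ls e+\frac\sigma n\max_l\Big|\sum_{i\le l}\epsilon_i\Big| .
\]
The last term is at most $e$ with probability tending to one. In that case $\tau_n^{2m}\ls e^{s+3/2}$, which is impossible for large $n$. So the probability of the event tends to zero.
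\end{proof}

\section{Concluding Remarks}\label{sec:end}

The uniform Lipschitz property conjectured in \cite{LSW13} holds for all degrees, constraint orders, penalty orders and smoothing parameters. It reduces the sup-norm analysis of a constrained penalized spline to a bound on local averages of the noise and a problem of shape preserving approximation.

Some questions remain. Our proof assumes equally spaced knots, an asymptotically uniform design, and constraints of a single order. We do not know whether the factor $\sqrt{\log n}$ is needed when $r=m>k\ge3$. For $k\ge3$ and $r<m$, Propositions~\ref{prop:oracle} and~\ref{prop:fail} give partial information but do not determine the exact rate.

\end{document}
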